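# The Additive Price of Online Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In online correlation clustering, vertices arrive in adversarial order and are assigned to clusters irrevocably. The best competitive ratio is $\Theta(n)$, and it drops to $\Theta(1/\epsilon)$ when a random $\epsilon$-fraction of the vertices is shown in advance. Both lower bounds come from instances whose optimum is at most one. We ask how many disagreements an algorithm must make *beyond* the optimum, as a function of the optimum. We show that the answer is
$$\min\left\{\mathrm{OPT}/\epsilon,\ \sqrt{n\cdot\mathrm{OPT}/\epsilon}\right\}.$$
This is tight up to a constant when $\mathrm{OPT}\le n/\epsilon$, and up to a factor $O(\sqrt{\log(2+\epsilon\,\mathrm{OPT}/n)})$ in general. Without a sample the answer is $\Theta(n\sqrt{\mathrm{OPT}})$, attained deterministically. Our algorithm is a polynomial-time reduction to the offline problem, and it preserves the offline approximation ratio up to $o(1)$ whenever $\mathrm{OPT}/n\gg1/\epsilon$.

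## 1 Introduction

Correlation clustering [Bansal et al., 2004] asks for a partition of a complete signed graph with few *disagreements*, which are positive edges between clusters and negative edges inside them. In the online version, the vertices appear one at a time and an assignment can never be revised.

Mathieu et al. [2010] showed that every online algorithm has competitive ratio $\Omega(n)$. Lattanzi et al. [2021] therefore introduced the *semi-online* model, in which $\epsilon n$ random vertices are revealed first. They proved that the Pivot algorithm of Ailon et al. [2008] is then $O(1/\epsilon)$-competitive, and that this is optimal.

Their hard instance has optimum at most one, and the algorithm loses about $1/\epsilon$ disagreements in the entire graph. This says little about noisy inputs, where even the best clustering makes many disagreements at each vertex. On such inputs the known guarantee allows a loss of $\mathrm{OPT}/\epsilon$. Is the loss from online arrival really proportional to the optimum, or is it a lower-order term?

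**Our Contributions.** We determine the smallest excess $\mathbb E[\mathrm{ALG}]-\mathrm{OPT}$ that can be guaranteed on instances with $\mathrm{OPT}\le L$, for every $\epsilon\le1/2$.

| Range of $L$ | Optimal excess |
|---|---|
| $1\le L\le\epsilon n$ | $\Theta(L/\epsilon)$ |
| $\epsilon n\le L\le n/\epsilon$ | $\Theta(\sqrt{nL/\epsilon})$ |
| $n/\epsilon\le L\le n^2$ | $\sqrt{nL/\epsilon}$, up to a factor $O(\sqrt{\log(2+\epsilon L/n)})$ |

The factor $1/\epsilon$ is thus needed only when the optimum is $O(\epsilon n)$, and the excess is $o(L)$ exactly when $L/n\gg1/\epsilon$. We make no assumption on degrees or on the number of clusters.

The last row requires an exact offline solver, but an approximation algorithm can replace it and keeps its ratio. With the algorithm of Azizeddin and Kipouridis [2027], we get a competitive ratio below $4/3$ in expected polynomial time once $\epsilon\,\mathrm{OPT}/n$ exceeds a constant.

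We also settle the question without a sample. A deterministic algorithm pays $O(n\sqrt{\mathrm{OPT}})$, and randomization cannot improve this.

Pivot does not achieve these bounds. Take disjoint stars on $\lfloor 1/(2\epsilon)\rfloor$ vertices each, for small $\epsilon$, with the centers arriving first. The sample misses each star with probability at least $1/2$, so Pivot pays $\Omega(n/\epsilon)$. Here $\mathrm{OPT}\le n$, and our algorithm pays $O(n/\sqrt\epsilon)$.

**Additional related work.** Davies et al. [2025] study $\ell_p$ objectives in the semi-online model, with ratios polynomial in $1/\epsilon$ and $\log n$. Without a sample, constant ratios are known with recourse [Cohen-Addad et al., 2022] and for metric weights [Davies et al., 2026]. The algorithm Dense of Mathieu et al. [2010], which may merge clusters, can be tuned to pay $o(n^2)$ when $\mathrm{OPT}=o(n^2)$. Its analysis already bounds misplaced vertices by square roots of pair counts, as ours does.

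Vertex sampling is well studied for dense constraint satisfaction [Alon et al., 2003] and for maximizing agreements [Bhaskara et al., 2018]. Bender and Krauthgamer [2026] show that $O(\gamma^{-2})$ vertices determine the Max-Cut value within $\gamma n^2$. We need an error that shrinks with the number of disagreements, for unboundedly many clusters, together with an online assignment rule.

We borrow several ideas. Section 3 combines greedy voting [Elsner and Schudy, 2009] with neighborhood agreement [Cohen-Addad et al., 2021], and follows Lattanzi et al. [2021] in using Pivot to sparsify. Section 4 extends a seed greedily and analyzes it with martingales, as Mathieu and Schudy [2008] do. Placing each arrival at a random time of a simulated run is due to Faw et al. [2026], who use it for online allocation. Our generalization bound uses vector contraction [Maurer, 2016] with an offset, in the spirit of Liang et al. [2015].

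## 2 Excess Cost in the Semi-Online Model

Let $G$ be a complete signed graph on a set $V$ of $n$ vertices. We write $N(v)$ for the positive neighbors of $v$, *including $v$ itself*, and "adjacent" always refers to positive edges. The cost of a clustering is its number of disagreements, and $\mathrm{OPT}$ is the minimum cost. Logarithms are natural.

**Definition 1** ($\epsilon$-Random Sample Model [Lattanzi et al., 2021]). *The graph is fixed in advance. The algorithm receives $G[S]$ for a uniformly random set $S$ of $\epsilon n\ge1$ vertices, and clusters $S$. The other vertices then arrive in adversarial order. Each reveals its edges to the vertices present, and must join a cluster or open a new one. All assignments are final.*

We assume that the algorithm knows $n$. Its *excess* is $\mathbb E[\mathrm{ALG}]-\mathrm{OPT}$. Our upper bounds allow the order to depend on $S$, and our lower bound uses a fixed order. Define
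$$F(L)=\min\{L/\epsilon,\ \sqrt{nL/\epsilon}\}.$$

**Theorem 1.** *Let $\mathcal A$ be an offline algorithm with expected approximation ratio $\rho\in[1,3]$. There is a semi-online algorithm, running in polynomial time apart from two calls to $\mathcal A$, with*
$$\mathbb E[\mathrm{ALG}]\le\rho\cdot\mathrm{OPT}+O\Big(F(\mathrm{OPT})\sqrt{\log(2+\epsilon\,\mathrm{OPT}/n)}\Big).$$

The following lower bound is proved in Section B.

**Theorem 2.** *Let $n\ge6$, $\epsilon\le1/2$ and $1\le L\le n^2$. Every randomized algorithm, whatever its running time, has excess $\Omega(F(L))$ on some instance with $\mathrm{OPT}\le L$.*

**Independent Draws.** From $S$ we can simulate $\epsilon n$ independent uniform *draws* from $V$. If $j$ distinct vertices have been drawn so far, then with probability $j/n$ we repeat a uniformly random one of them. Otherwise we take a uniformly random unused vertex of $S$. A list of draws is itself an instance, in which copies of a vertex are adjacent. After processing their draws, our algorithms treat the vertices of $S$ as the first arrivals.

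## 3 Warm-Up: Voting Without a Sample

We begin with the fully online problem. Let $N_t(u)$ be the part of $N(u)$ present at time $t$, including the current arrival. Vertices $u,w$ are *alike* at time $t$ if
$$|N_t(u)\cap N_t(w)|\ge|N_t(u)\triangle N_t(w)|.$$

**Vote**

1. When $v$ arrives at time $t$, call a cluster $X$ *eligible* if $|X|\le2|N_t(v)|$ and, for at least two thirds of its members $u$, the vertices $u$ and $v$ are alike.
2. Add $v$ to a largest eligible cluster. If there is none, open a new cluster.

For a clustering $\mathcal C$ and a cluster $C\in\mathcal C$, let $B_C$ count the disagreements of $\mathcal C$ with an endpoint in $C$.

**Theorem 3.** *For every arrival order and every clustering $\mathcal C$, Vote has cost $O\big(\sum_{C\in\mathcal C}(B_C+|C|\sqrt{B_C})\big)$. In particular, its cost is $O(n\sqrt{\mathrm{OPT}})$.*

Theorem 2 with $\epsilon=1/n$ shows that $n\sqrt{\mathrm{OPT}}$ is optimal. To prove the upper bound, we show that Vote misplaces only $O(\sqrt{B_C})$ vertices of each $C$.

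### 3.1 Vote Preliminaries

Fix $C\in\mathcal C$ and let $k=\sqrt{B_C}$. Let $Z$ consist of the first $\lfloor5k\rfloor$ arrivals of $C$ (all of $C$ if it is smaller), together with every vertex of $V$ incident to more than $k$ of the $B_C$ disagreements. Then $|Z|\le7k$. Call the vertices of $C\setminus Z$ *core*, and those outside $C\cup Z$ *foreign*. Let $C_t$ be the part of $C$ present at time $t$.

**Lemma 1.** *At any time, two present core vertices are alike, and a core vertex and a foreign vertex are not. A present core vertex $u$ has $|N_t(u)|\ge\frac45|C_t|$.*

*Proof.* If a core vertex $u$ is present, then $|C_t|>5k$ and $|N_t(u)\triangle C_t|\le k$. This gives the last claim. Two core vertices have more than $3k$ common neighbors, and their neighborhoods differ in at most $2k$ vertices. A foreign vertex has at most $k$ neighbors in $C$. So it shares at most $2k$ neighbors with $u$ and misses more than $3k$ of them. $\square$

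For a cluster $X$ of Vote, let $\lambda(X)$, $f(X)$ and $z(X)$ count its core members, foreign members and members of $Z$.

**Lemma 2.** *Every cluster $X$ satisfies the following at all times.*

1. *$\min(\lambda,f)\le z$.*
2. *If a core vertex joins $X$, then $f\le z$ at that time.*
3. *If $\lambda>4z$, then $X$ is eligible for every core arrival.*

*Proof.* By Lemma 1, a core vertex can join only if $2f\le\lambda+z$, and a foreign vertex only if $2\lambda\le f+z$. A core arrival raises $\min(\lambda,f)$ only if $\lambda<f$. In that case $2(\lambda+1)\le\lambda+z$, so $\lambda+1\le z$. Foreign arrivals are symmetric, which proves (1).

If $f>z$, then (1) gives $\lambda\le z$, so $2f>\lambda+z$. This proves (2).

If $\lambda>4z$, then $f\le z$ and $|X|\le\frac32\lambda\le\frac32|C_t|$. Lemma 1 now gives both eligibility conditions. $\square$

### 3.2 Bounding Cost of Vote

The next lemma shows that two clusters cannot both keep attracting core vertices.

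**Lemma 3.** *Any two final clusters $X\ne Y$ satisfy $\min(\lambda(X),\lambda(Y))\le7(z(X)+z(Y))$.*

*Proof.* Let $\zeta$ be the final value of $z(X)+z(Y)$. We may assume that both clusters end with more than $4\zeta$ core vertices. By Lemma 2(1), together they contain at most $2\zeta$ other vertices. If $\zeta=0$, the later cluster was opened by a core vertex while the earlier one was eligible, which is impossible. So $\zeta\ge1$.

At the first moment when both have more than $4\zeta$ core vertices, one has exactly $4\zeta+1$. From then on both are eligible for every core arrival, so no core vertex joins the strictly smaller one. Hence $\min(|X|,|Y|)$ grows only when a non-core vertex joins one of them. It ends at no more than $4\zeta+1+2\zeta\le7\zeta$. $\square$

*Proof of Theorem 3.* Order the final clusters $X_1,X_2,\dots$ by decreasing $\lambda$. Applying Lemma 3 to consecutive clusters gives $\sum_{i\ge2}\lambda(X_i)\le14|Z|$. Call $v\in C$ *exceptional* unless it is a core member of $X_1$. There are at most $15|Z|\le105k$ exceptional vertices.

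Charge each disagreement of Vote to its later endpoint, and let $b(v)$ count the disagreements of $\mathcal C$ at $v$. By the size condition in step 1, an exceptional $v$ is charged at most $3|N(v)|\le3(|C|+b(v))$.

Any other $v\in C$ is charged only for disagreements of $\mathcal C$, for vertices of $C\setminus X_1$, and for earlier vertices of $X_1\setminus C$. By Lemma 2(2), this is at most $b(v)+105k+14k$. The total charge to $C$ is therefore $O(B_C+|C|k)$. For optimal $\mathcal C$, the sum over $C$ is $O(\mathrm{OPT}+n\sqrt{\mathrm{OPT}})=O(n\sqrt{\mathrm{OPT}})$. $\square$

### 3.3 Adding a Random Sample

The bound of Theorem 3 is best when the clusters are small. Running Pivot on a sample makes them small.

**Pivot-Vote**

1. Scan $s$ independent draws. A draw becomes a pivot if it is not adjacent to an earlier pivot.
2. An arrival adjacent to some pivot is *covered*, and is assigned to the cluster of the earliest such pivot.
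3. Pass the other arrivals to Vote, which sees only the graph on uncovered vertices.

**Theorem 4.** *Pivot-Vote has expected cost $O\big(\mathrm{OPT}+\min\{\frac ns\mathrm{OPT},\ n\sqrt{\mathrm{OPT}/s}\}\big)$.*

*Proof.* Continuing step 1 until every vertex has been drawn would run Pivot in uniformly random order, which has expected cost at most $3\,\mathrm{OPT}$ [Ailon et al., 2008]. This pays for all disagreements with a covered endpoint.

Fix a cluster $C$ of an optimal clustering. Let $U_t$ be its uncovered part after $t$ draws, and let $m_t=\mathbb E|U_t|$. Drawing $u\in U_t$ covers $N(u)\cap U_t$, and $\sum_{u\in U_t}|N(u)\cap U_t|\ge|U_t|^2-2B_C$. By Jensen's inequality,
$$m_{t+1}\le m_t-(m_t^2-2B_C)/n.$$
The sequence $m_t$ is nonincreasing. If $m_s>2\sqrt{B_C}$, then for all $t<s$ we have $m_{t+1}\le m_t-m_t^2/(2n)$, and so $1/m_{t+1}\ge1/m_t+1/(2n)$. Therefore $m_s\le2\sqrt{B_C}+\min(|C|,2n/s)$.

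Apply Theorem 3 to the optimal clustering restricted to the uncovered vertices. The expected cost of Vote is
$$O\Big(\mathrm{OPT}+\sum_C\min(|C|,n/s)\sqrt{B_C}\Big).$$
The sum is at most $2\frac ns\mathrm{OPT}$, because $\sqrt{B_C}\le B_C$. By Cauchy–Schwarz, it is also at most $\sum_C\sqrt{|C|B_C\,n/s}\le n\sqrt{2\,\mathrm{OPT}/s}$. $\square$

## 4 Keeping the Offline Ratio

Theorem 4 loses a constant factor on $\mathrm{OPT}$, which matters when $\mathrm{OPT}\gg n/\epsilon$. A natural remedy is to cluster the sample well and send each arrival to its best sample cluster. However, this controls only the edges between arrivals and the sample, while most edges join two arrivals. We instead let the arrivals imitate a greedy process in which vertices do react to one another.

For draws $x_1,x_2,\dots$, let $I_t(v)=\{j\le t:x_j\in N(v)\}$. Given a clustering $\mathcal X_t$ of the indices $[t]$, the cost of the best placement of $v$ is
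$$c_t(v)=\min_{X\in\mathcal X_t\cup\{\emptyset\}}|I_t(v)\triangle X|.$$
A clustering is *locally optimal* if moving one element to another cluster, or to a new singleton, never lowers its cost.

**Replay**

1. Compute a locally optimal *seed* clustering $\mathcal X_s$ of the first $s$ draws. Give its clusters distinct labels in $[s]$.
2. For $t=s+1,\dots,2s$, let $\varphi_t(v)$ be the label of the set attaining $c_{t-1}(v)$. Here $\emptyset$ has label $t$, and ties go to the smallest label. Obtain $\mathcal X_t$ by giving $x_t$ the label $\varphi_t(x_t)$.
3. When $v$ arrives, choose a fresh uniform $\tau\in\{s+1,\dots,2s\}$ and assign $v$ to the output cluster with label $\varphi_\tau(v)$.

Let $K_t$ be the cost of $\mathcal X_t$. The next theorem is proved in Section A.

**Theorem 5.** *For any way of computing the seed from the first $s$ draws, and every $\gamma\in(0,1/2]$, Replay has expected cost at most*
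$$(1+O(\gamma))\frac{n^2}{s^2}\mathbb EK_s+O\Big(\gamma\,\mathrm{OPT}+\frac{n^2}{s}\cdot\frac{\log(1/\gamma)}\gamma\Big).$$

**Proof Overview of Theorem 5:** The main step shows that, for any clustering of the draws, a fresh vertex is about as cheap to place as an average draw. It follows that $K_{2s}$ is at most about $4K_s$. By local optimality, at least about $2K_s$ of these disagreements join the two halves. The second half alone therefore costs at most about $K_s$. Its labels come from rules fixed before each draw, so a martingale argument transfers this bound to the whole graph.

*Proof of Theorem 1.* If $\epsilon n<4$, run Vote, whose cost is $O(n\sqrt{\mathrm{OPT}})=O(F(\mathrm{OPT}))$.

Otherwise let $s=\lfloor\epsilon n/4\rfloor$, and generate independent blocks of $s$, $s$ and $2s$ draws. Run $\mathcal A$ on the first block, and let $Q$ be the resulting cost. If $Q\le s$, run Pivot-Vote with the second block. If $Q>s$, run Replay with the third block, taking as seed the output of $\mathcal A$ followed by at most $s^2$ improving moves. The bounds for both algorithms hold for every arrival order and use only their own blocks, so they hold conditionally on $Q$.

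Let $\Delta=2s\,\mathrm{OPT}/n^2$, so $\Delta\le s$. Let $Q_0$ be the cost on the first block of a fixed optimal clustering of $G$. Then $\mathbb EQ_0=(s-1)\Delta/2$, and both $\mathbb EQ$ and $\mathbb EK_s$ are at most $\rho s\Delta/2=\rho(s/n)^2\mathrm{OPT}$.

*Case $\Delta\le8$.* Replay is chosen with probability at most $3\Delta/2$, and costs $O(n^2/s)$ by Theorem 5 with $\gamma=1/2$. It thus contributes $O(\mathrm{OPT})$. In this range $\mathrm{OPT}=O(F(\mathrm{OPT}))$, so Theorem 4 completes the case.

*Case $\Delta>8$.* Take $\gamma=\min\{1/2,\sqrt{(\log\Delta)/\Delta}\}$. By Theorem 5, Replay costs at most
$$\rho\,\mathrm{OPT}+O\Big(\frac{n^2}s\sqrt{\Delta\log\Delta}\Big),$$
which is the claimed bound. Pivot-Vote costs $O(\mathrm{OPT})=O(\Delta n^2/s)$. So it suffices to show that $\mathbb P(Q\le s)=O(\sqrt{(\log\Delta)/\Delta})$.

Let $Q^*\le\min(Q,Q_0)$ be the optimum of the first block. Replay never costs less than $\mathrm{OPT}$, so Theorem 5 with an optimal seed gives $\mathbb EQ^*\ge s\Delta/2-O(s\sqrt{\Delta\log\Delta})$. Hence the nonnegative variable $Q_0-Q^*$ has mean $O(s\sqrt{\Delta\log\Delta})$. Disjoint pairs of draws are independent, so $\operatorname{Var}Q_0\le s^2\Delta$. Together these give
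$$\mathbb E|Q^*-s\Delta/2|=O(s\sqrt{\Delta\log\Delta}).$$
The event $Q\le s$ forces a deviation of at least $s\Delta/4$, and Markov's inequality finishes the proof. $\square$

## 5 Conclusion

Once the optimum exceeds $\epsilon n$, the loss from irrevocable decisions grows essentially as its square root. On sufficiently noisy inputs, a small sample therefore makes the online problem as approximable as the offline one. We have not closed the factor $\sqrt{\log(\epsilon\,\mathrm{OPT}/n)}$ that remains when $\mathrm{OPT}\gg n/\epsilon$. It enters only through Lemma 4. Our sample-based bounds also assume an uncorrupted sample, and we leave open the optimal excess in the corruption model of Lattanzi et al. [2021].

## References

- N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *JACM*, 2008.
- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
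- S. Azizeddin, E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007, 2027.
- N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.
- I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
- A. Bhaskara, S. Daruki, S. Venkatasubramanian. Sublinear algorithms for MAXCUT and correlation clustering. *ICALP*, 2018.
- V. Cohen-Addad, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, J. Tarnawski. Correlation clustering in constant many parallel rounds. *ICML*, 2021.
- V. Cohen-Addad, S. Lattanzi, A. Maggiori, N. Parotsidis. Online and consistent correlation clustering. *ICML*, 2022.
- S. Davies, B. Moseley, H. Newman. Online correlation clustering: simultaneously optimizing all $\ell_p$-norms. arXiv:2510.15076, 2025.
- S. Davies, B. Moseley, H. Newman. Online correlation clustering with metric weights. arXiv:2608.06566, 2026.
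- M. Elsner, W. Schudy. Bounding and comparing methods for correlation clustering beyond ILP. *Workshop on ILP for NLP*, 2009.
- M. Faw, S. Singla, Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.
- S. Lattanzi, B. Moseley, S. Vassilvitskii, Y. Wang, R. Zhou. Robust online correlation clustering. *NeurIPS*, 2021.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- C. Mathieu, O. Sankur, W. Schudy. Online correlation clustering. *STACS*, 2010.
- C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

# A Analysis: Proof of Theorem 5

Let $\delta=2\,\mathrm{OPT}/n^2$ and $\kappa=\log(1/\gamma)/\gamma$. By adjusting constants, we may assume that $\gamma$ is below a small absolute constant. We state the generalization bound now and prove it in Section A.3.

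**Lemma 4.** *Let $\mathcal X_t$ be any random clustering of $t$ independent draws, with cost $K_t$. Let $x$ be a fresh independent draw. Then*
$$\Big|\mathbb Ec_t(x)-\frac1t\mathbb E\sum_{j\le t}c_t(x_j)\Big|=O\Big(\gamma\Big(\frac{\mathbb EK_t}t+t\delta\Big)+\kappa\Big).$$

Set $\Gamma=\gamma(\mathbb EK_s+s^2\delta)+s\kappa$. Theorem 5 says that Replay has expected cost at most $(n/s)^2(\mathbb EK_s+O(\Gamma))$.

### A.1 Bounding Cost of the Greedy Draws

We have $K_{t+1}=K_t+c_t(x_{t+1})$ and $\sum_{j\le t}c_t(x_j)\le2K_t$. For $s\le t<2s$, Lemma 4 gives
$$\mathbb EK_{t+1}\le(1+2/t)\,\mathbb EK_t+O\big(\gamma(\mathbb EK_t/s+s\delta)+\kappa\big).$$
Iterating shows first that $\mathbb EK_t=O(\mathbb EK_s+\Gamma)$, so each error term is $O(\Gamma/s)$. Since $\prod_{t=s}^{2s-1}(1+2/t)\le4$, iterating again gives
$$\mathbb EK_{2s}\le4\,\mathbb EK_s+O(\Gamma).\tag{1}$$

Local optimality gives $\sum_{j\le s}c_s(x_j)=2K_s$. Each later draw $x_t$ has at least $c_s(x_t)$ disagreements with the first half. By Lemma 4, the expected number of disagreements between the halves is at least $2\,\mathbb EK_s-O(\Gamma)$. So the number $K'$ of disagreements inside the second half satisfies
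$$\mathbb EK'\le\mathbb EK_s+O(\Gamma).\tag{2}$$

### A.2 Bounding Cost of the Arrivals

A *counter* is a sum $Y_t=\sum_{s<r<t}J_r$, where the indicator $J_r$ is determined by the seed and the first $r$ draws. Let $p_r$ be the conditional mean of $J_r$ before draw $r$, and let $\bar Y_t=\sum_{s<r<t}p_r$.

**Lemma 5.** *For any counter, $W_t=\bar Y_t-(1+\gamma)Y_t$ satisfies $\mathbb EW_t^+\le2/\gamma$ and $\mathbb E\sum_tp_tW_t^+\le\frac1\gamma\mathbb E\sum_tp_t$, where the sums run over $s<t\le2s$.*

*Proof.* The increment $\eta=W_{t+1}-W_t$ has conditional mean $-\gamma p_t$ and conditional second moment at most $2p_t$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we see that $e^{\gamma W_t/2}$ is a supermartingale starting at one. This gives the first claim. For the second, sum the inequality $(W_{t+1}^+)^2\le(W_t^+)^2+2W_t^+\eta+\eta^2$ and take expectations. $\square$

Let $Y_t(v,i)$ count the draws $x_r$, $s<r<t$, that would form a disagreement with $v$ if $v$ had label $i$. Let $v$ be a fresh uniform vertex. Then $\mathbb EK'=\sum_t\mathbb EY_t(v,\varphi_t(v))$. Averaging over the times chosen by two arrivals, the expected cost of Replay is at most
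$$\frac{n^2}{s^2}\Big(\frac s2+\sum_t\mathbb E\bar Y_t(v,\varphi_t(v))\Big),$$
where $s/2$ accounts for equal times. By (2), it remains to show that
$$\sum_t\mathbb E\big[(\bar Y_t-Y_t)(v,\varphi_t(v))\big]=O(\Gamma).\tag{3}$$

Fix $v$ and $t$, and write $i=\varphi_t(v)$ and $c=c_{t-1}(v)$. Let $i^*$ be the label of a seed cluster containing the most elements of $I_s(v)$.

*Case $i=i^*$.* Since $Y_t(v,i)\le c$, the difference in (3) is at most $\gamma c+(\bar Y_t-(1+\gamma)Y_t)^+(v,i^*)$. The label $i^*$ is determined by $v$ and the seed, so the last term has mean at most $2/\gamma$ by Lemma 5.

*Case $i\ne i^*$.* Cluster $i$ contains at most half of $I_s(v)$, so $|I_s(v)|\le2c$. Among the draws with $s<r<t$, let $P$ count the neighbors of $v$, let $P_j$ count those with label $j$, and let $T_j$ count all draws with label $j$. Then $Y_t(v,i)=P-2P_i+T_i$. Put $\mu=s|N(v)|/n$ and
$$q=\frac1\mu\Big((|I_s(v)|-\mu)^2+(\bar P-P)^2+\sum_j(\bar P_j-P_j)^2\Big).$$
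Orthogonality of martingale increments gives $\mathbb Eq\le3$, without conditioning on the case. Each deviation in this display is at most $\sqrt{q\mu}$. It follows that $\mu\le2|I_s(v)|+q\le4c+q$, and that $T_i\le P+c=O(c+q)$. Using $\sqrt{q\mu}\le\gamma\mu+q/\gamma$, we obtain
$$(\bar Y_t-Y_t)(v,i)\le O(\gamma c+q/\gamma)+(\bar T_i-(1+\gamma)T_i)^+.$$
The counter $T_j$ does not depend on $v$. Moreover, the probability over $v$ that $\varphi_t(v)=j$ is exactly the conditional probability that draw $t$ increments $T_j$. By the second part of Lemma 5, summed over labels, the last term contributes at most $s/\gamma$ to (3).

Finally, $\sum_t\mathbb Ec_{t-1}(v)\le\mathbb EK_{2s}$. The two cases therefore contribute $O(\gamma\,\mathbb EK_{2s}+s/\gamma)$, which is $O(\Gamma)$ by (1). This proves Theorem 5.

### A.3 Proof of Lemma 4

We use the following form of the contraction inequality of Maurer [2016], and recall its proof. All variables $\xi$ are independent uniform signs.

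**Lemma 6.** *Let $\sigma$ range over a finite set, and suppose that $|\psi_v(\sigma)-\psi_v(\sigma')|\le\|\Phi_v(\sigma)-\Phi_v(\sigma')\|_2$ for all $v,\sigma,\sigma'$. Then for any function $\Psi$,*
$$\mathbb E\max_\sigma\Big[\Psi+\sum_v\xi_v\psi_v\Big]\le\mathbb E\max_\sigma\Big[\Psi+\sqrt2\sum_{v,i}\xi_{v,i}\Phi_{v,i}\Big].$$

*Proof.* Replace one $v$ at a time, absorbing the other terms into $\Psi$. The left side is then $\frac12\max_{\sigma,\sigma'}[\Psi(\sigma)+\Psi(\sigma')+\psi_v(\sigma)-\psi_v(\sigma')]$. Apply the hypothesis and Khintchine's inequality $\|a\|_2\le\sqrt2\,\mathbb E|\sum_i\xi_ia_i|$. Move the expectation outside the maximum, drop the absolute value by symmetry in $\sigma,\sigma'$, and split the maximum. $\square$

The plan is to approximate the placement cost by a Lipschitz function of simple counts. We choose the counts so that they skip the edges inside well-recovered optimal clusters. This makes the error depend on disagreements instead of degrees.

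**Configurations.** Add $t$ fresh draws and identify all draws with $W=[2t]$. A fixed optimal clustering of $G$ partitions $W$ into *classes*. In this subsection, $N(v)\subseteq W$ is the neighborhood of $v\in W$, and $R(v)$ is its class. Put
$$B(v)=N(v)\triangle R(v),\qquad d(v)=|N(v)|\ge1,\qquad b(v)=|B(v)|.$$
Then $\mathbb E\sum_vb(v)\le4t^2\delta$.

A *configuration* $\sigma$ is any set $T\subseteq W$ with a clustering $\mathcal X$ of $T$. A subscript $T$ denotes intersection with $T$. Let $K$ be the cost of $\mathcal X$, and let $X(u)$ be the cluster of $u\in T$. For $v\in W$, define
$$c(v)=\min_{X\in\mathcal X\cup\{\emptyset\}}|N_T(v)\triangle X|,\qquad e(v)=|N_T(v)|-\frac{d(v)}2,\qquad q(v)=\frac{e(v)^2}{d(v)}.$$
From $|e|=\sqrt{qd}$ we get $d(v)\le4|N_T(v)|+4q(v)$.

A cluster $X$ is the *home* of class $R$ if $|X\triangle R_T|<|R_T|/2$. In that case $X\cap R$ contains more than half of $X$ and more than half of $R_T$. So a class has at most one home, and a cluster is the home of at most one class. Let $H(R)$ be the home of $R$, or $\emptyset$ if there is none, and let $D(R)=R_T\triangle H(R)$.

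Call $X\in\mathcal X\cup\{\emptyset\}$ *away* for $v$ if it is not the home of $R(v)$. The empty set is always away. The triangle inequality gives
$$|N_T(v)\triangle X|\ge\tfrac12\big(|N_T(v)|-3b(v)\big)\quad\text{for every away }X.\tag{4}$$
Also $|D(R)|\le2|R_T\triangle X|$ for every $X\in\mathcal X\cup\{\emptyset\}$, so $|D(R(v))|\le2(c(v)+b(v))$.

Call $u\in T$ *settled* if $u\in H(R(u))$, and *moved* otherwise. Define the penalty
$$\Pi(\sigma)=\sum_{u\text{ moved}}\big(d(u)+|X(u)|\big)+\sum_R|R|\,|D(R)|.$$
For a moved $u$, the cluster $X(u)$ is away. By (4), $d(u)+|X(u)|=O(|N_T(u)\triangle X(u)|+b(u)+q(u))$. Therefore
$$\Pi=O\Big(K+\sum_{v\in W}\big(c(v)+b(v)+q(v)\big)\Big).\tag{5}$$

**A surrogate cost.** Let
$$h(v)=|N_T(v)\triangle H(R(v))|=|B_T(v)\triangle D(R(v))|.$$
Say that $v$ *counts* $u$ if $u\in N_T(v)$ and $u$ is not a settled member of $R(v)$. Let $P_X(v)$ be the number of members of $X$ counted by $v$. This equals $|N(v)\cap X|$ for away $X$, and is less than $|X|/2$ for the home. So $c=\min(h,a)$, where
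$$a(v)=|N_T(v)|-\max_{X\in\mathcal X}\big(2P_X(v)-|X|\big)^+$$
is the cost of the best away placement. An empty maximum is zero.

Round each $|X|$ up to the nearest integer power $m(X)=(1+\gamma)^{j(X)}$. Define
$$\tilde a(v)=\frac{d(v)}2-\max_{X:\,m(X)\ge\gamma d(v)}\big(2P_X(v)-m(X)\big)^+,\qquad\tilde c=\min(h,\tilde a).$$
An omitted cluster contributes at most $|X|<\gamma d$ to the maximum in $a$. A cluster with a positive contribution has $|X|\le2d$, so rounding changes its contribution by at most $2\gamma d$. Thus $|\tilde a-a|\le2\gamma d+|e|$.

If $\tilde c(v)\ne c(v)$, then $\min(a,\tilde a)<h$, and so $c\ge a-2\gamma d-|e|$. For $\gamma\le1/16$, (4) then gives $c\ge d/8-\frac32(|e|+b)$, which implies $d=O(c+b+q)$. Since $|e|\le\gamma d+q/\gamma$, every $v$ satisfies
$$|\tilde c(v)-c(v)|=O\big(\gamma(c(v)+b(v))+q(v)/\gamma\big).\tag{6}$$

**Naming the clusters.** Indexing clusters arbitrarily would cost a factor $\log t$. We give them names that their members can describe cheaply.

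Call $v$ a *fan* of $X$ if $2P_X(v)>m(X)\ge\gamma d(v)$. A fan is adjacent to more than half of $X$ and has $d(v)\le2|X|/\gamma$. Call $u\in X$ *active* if it is adjacent to a fan of $X$.

A cluster $X$ with a fan receives the *name* $(\text{anchor},j(X))$. The anchor is the class $R$ if $X$ is the home of $R$, and is an active member of $X$ otherwise. Distinct clusters get distinct names, from a finite set that does not depend on $\sigma$.

For each $u\in W$ we define weights $\pi_u$ on names, also independent of $\sigma$. Start a random walk at $u$, stepping from each $w$ to a uniform element of $N(w)$. With probability $1/3$ each, take as anchor $R(u)$, the class reached after two steps, or the element reached after four steps. The weight of a name with exponent $j\ge0$ is the probability of its anchor times
$$\tfrac18\big[(1+j)^{-2}+(1+|j-j_u|)^{-2}\big],\qquad j_u=\lceil\log_{1+\gamma}|R(u)|\rceil.$$
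The weights sum to at most one. For active $u$, let $\ell(u)=-\log\pi_u(\text{name of }X(u))$.

**Lemma 7.** *Every configuration satisfies $\sum_{u\text{ active}}\ell(u)=O(t\log(1/\gamma)+\gamma^2\Pi)$.*

*Proof.* Suppose first that $u$ is settled in $X=H(R)$. Then $|X|\le\frac32|R|$, so $|j(X)-j_u|=O(|R|/(\gamma|X|))$. Hence $\ell(u)=O(\log(1/\gamma)+|R|/|X|)$. These terms sum to $O(t\log(1/\gamma))$.

Now let $u\in X$ be moved, and let $v$ be a fan of $X$ adjacent to $u$. The exponent contributes $O(\log(|X|/\gamma))$ to $\ell(u)$. There are two cases for the anchor.

- If $X$ is the home of $R$, then $N(v)$ and $R$ each contain more than half of $X$, so they meet. The walk reaches $R$ in two steps with probability at least $1/(d(u)d(v))$.
- Otherwise all members of $X$ are moved. The anchor $r$ is adjacent to a fan $v'$, and $v,v'$ have a common neighbor $w\in X$. The walk follows $u,v,w,v',r$ with probability $1/(d(u)d(v)d(w)d(v'))$. Here $d(w)\le|X|\bar d_X$, where $\bar d_X$ is the average of $d$ over $X$.

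Thus $\ell(u)=O(\log d(u)+\log(|X|/\gamma))$, with an additional $O(\log\bar d_X)$ in the second case. Apply $\log y\le2\log(1/\gamma)+\gamma^2y$ to $d(u)$, $|X|$ and $\bar d_X$, and sum over $u$. $\square$

**Lemma 8.** *There is an absolute constant $M$ such that, for any fixed draws,*
$$\mathbb E\max_\sigma\Big[\sum_{v\in W}\xi_v\tilde c(v)-M\gamma\Pi\Big]=O\Big(\gamma\sum_vb(v)+t\kappa\Big).$$

*Proof.* For a name $i$, let $P_i(v)$ be the number of active elements counted by $v$ whose cluster has name $i$. If $i$ names $X$, then $P_i(v)\le P_X(v)$, with equality when $v$ is a fan of $X$. Only clusters of which $v$ is a fan contribute to $\tilde a(v)$, and a name determines the rounded size. So $\tilde c(v)$ is a 2-Lipschitz function of $(h(v),(P_i(v))_i)$, and this function does not depend on $\sigma$.

By Lemma 6, it suffices to bound $\sum_v\xi_vh(v)$ and $\sum_{v,i}\xi_{v,i}P_i(v)$. We bound each by $O(\gamma\Pi)$ plus a random term that does not depend on $\sigma$ and has mean $O(\gamma\sum_vb(v)+t\kappa)$.

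For the first sum, let $Z_R=\sum_{v\in R}\xi_v$ and $Z_{R,u}=\sum_{v\in R\cap B(u)}\xi_v$. Expanding $h$ gives
$$\sum_v\xi_vh(v)=\sum_{u\in T}\sum_{v\in B(u)}\xi_v-2\sum_R\sum_{u\in D(R)}Z_{R,u}+\sum_R|D(R)|Z_R.$$
Each $u$ lies in at most two sets $D(R)$. The first two terms are therefore at most
$$\sum_{u\in W}\bigg(\Big|\sum_{v\in B(u)}\xi_v\Big|+4\Big(\sum_RZ_{R,u}^2\Big)^{1/2}\bigg).$$
This has mean at most $5\sum_u\sqrt{b(u)}=O(\gamma\sum_ub(u)+t/\gamma)$. For the third term, use $Z_R\le\gamma|R|+Z_R^2/(\gamma|R|)$ and $|D(R)|\le|R|$. It is at most $\gamma\Pi+\sum_RZ_R^2/\gamma$, and $\mathbb E\sum_RZ_R^2=2t$.

The second sum equals $\sum_{u\text{ active}}\sum_{v\in A(u)}\xi_{v,i(u)}$, where $i(u)$ is the name of $X(u)$. Here $A(u)=N(u)$ if $u$ is moved, and $A(u)=N(u)\setminus R(u)\subseteq B(u)$ if $u$ is settled. For each $u\in W$ and each of these two sets $A$, let
$$\Xi_{u,A}=\sum_i\pi_u(i)\exp\Big(\gamma\sum_{v\in A}\xi_{v,i}-\frac{\gamma^2|A|}2\Big).$$
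This does not depend on $\sigma$, and $\mathbb E\,\Xi_{u,A}\le1$. Keeping one term and using $\log\Xi\le\Xi$, we get
$$\sum_{v\in A}\xi_{v,i(u)}\le\frac{\gamma|A|}2+\frac{\ell(u)+\Xi_{u,A}}\gamma.$$
By Lemma 7, the second sum is at most $O(\gamma\Pi+\gamma\sum_ub(u)+t\kappa)+\sum_{u,A}\Xi_{u,A}/\gamma$. The last term has mean at most $4t/\gamma$. $\square$

**Symmetrization.** Consider the actual configuration, with $T=[t]$ and $\mathcal X=\mathcal X_t$. For either sign, bound
$$\pm\sum_{j\le t}\big(\tilde c(j)-\tilde c(j+t)\big)-2M\gamma\Pi$$
by its maximum over all configurations. Swapping $x_j$ with $x_{j+t}$ preserves the law of the draws and permutes the configurations. So we may give the $j$th difference an independent random sign without changing the expected maximum.

Now split the maximum between the two halves of $W$. By Jensen's inequality, each part has expectation at most that in Lemma 8. For the actual configuration, this gives
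$$\Big|\mathbb E\sum_{j\le t}\big(\tilde c(j)-\tilde c(j+t)\big)\Big|=O(\gamma\,\mathbb E\Pi+\gamma t^2\delta+t\kappa).$$

Given the unordered pairs $\{x_j,x_{j+t}\}$, the set $T$ picks one member of each pair independently. Each $e(v)$ is then a sum of at most $d(v)$ independent uniform terms $\pm\frac12$, so $\mathbb E\sum_vq(v)\le t/2$.

Let $E_1=\mathbb E\sum_{j\le t}c(j)\le2\,\mathbb EK_t$ and $E_2=\mathbb E\sum_{j>t}c(j)=t\,\mathbb Ec_t(x)$. By (5) and (6),
$$|E_1-E_2|=O\big(\gamma(\mathbb EK_t+E_2+t^2\delta)+t\kappa\big).$$
Substitute $E_2\le E_1+|E_1-E_2|$, and absorb the term $O(\gamma)|E_1-E_2|$ into the left side. Dividing by $t$ proves Lemma 4. $\square$

# B Omitted Proofs

*Proof of Theorem 2.* We use independent random gadgets, padded with isolated vertices, and make all pairs between gadgets negative. The total excess is at least the sum of the excesses inside the gadgets, each of which is nonnegative. By averaging, we may fix the algorithm's coins.

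Each gadget has *early* and *late* vertices, and all early vertices arrive first. Their clustering is thus determined by $S$ and the graph on $S$ and the early vertices. Since $n\ge6$ and $\epsilon\le1/2$, any two given vertices both avoid $S$ with probability at least $1/5$. Let $M$ be a sufficiently large constant.

**Case $L\le Mn/\epsilon$.** We blow up the gadget of Mathieu et al. [2010]. For $k\le h$, take early sets $U_1,U_2$ of size $k$ and late sets $H_1,H_2$ of size $h$. The sets $U_1\cup U_2$, $U_1\cup H_1$ and $U_2\cup H_2$ are positive cliques. A fair coin makes the remaining pairs all positive or all negative. The optimum is $0$ in the first outcome and at most $k^2$ in the second.

Set $h=\max(1,\lfloor1/(4\epsilon)\rfloor)$. With probability at least $1/5$ the sample misses $H_1\cup H_2$, and then the early clustering is the same in both outcomes. Match $U_1$ with $U_2$. A matched pair that is separated has at least $2h$ disagreements with late vertices in the first outcome. A pair kept together has at least $2h$ in the second. The two excesses sum to at least $2kh-k^2\ge kh$.

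Use $g=\min(\lfloor L\rfloor,\lfloor n/(4h)\rfloor)$ gadgets, with $k=\min(h,\lfloor\sqrt{L/g}\rfloor)$. Then $\mathrm{OPT}\le L$, and the expected excess is
$$\Omega(gkh)=\Omega(\min\{n/\epsilon,F(L)\})=\Omega(F(L)).$$

**Case $L>Mn/\epsilon$.** Let $k=\lfloor L/(21n)\rfloor$ and $m=5k$, so that $\epsilon m$ is at least a large constant. A gadget has two positive cliques $A_+,A_-$, with negative edges between them. Each has $m$ early and $m$ late vertices. There is also an early clique $U$ of size $k$, adjacent to all early vertices of the gadget.

Pair the late vertices of $A_+$ with those of $A_-$. Draw a uniform sign $\theta$, and then independent signs $\omega_1,\dots,\omega_m$ with mean $\theta\beta$, where $\beta=1/(10\sqrt{\epsilon m})$. In pair $j$, the member in $A_{\omega_j}$ is adjacent to all of $U$, and the other member to none of it. Write $\Sigma=\sum_j\omega_j$.

Suppose that $A_+$ and $A_-$ are intact and separate. A vertex of $U$ then has $2m\mp\Sigma$ disagreements with them if it joins $A_\pm$, and $3m\ge2m+|\Sigma|$ if it joins neither. So the optimum of a gadget is at most $k(2m-|\Sigma|)\le10k^2$. We use $g=\lfloor n/(21k)\rfloor$ gadgets, which gives $\mathrm{OPT}\le L$.

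Assign to each $u\in U$ its own early vertex $a_u\in A_+$. Let $d_u=1$ if the algorithm puts $u$ with $a_u$, and $d_u=-1$ otherwise. We claim that the excess of the gadget is at least
$$\tfrac45|\Sigma|\cdot|\{u:d_u\Sigma<0\}|.\tag{7}$$
If one of the two cliques has no cluster containing more than half of it, or one cluster contains more than half of both, then the cost is at least $m^2=5km$ and (7) holds.

Otherwise let $X_+\ne X_-$ be the two majority clusters. Call a vertex of $A_\pm\setminus X_\pm$ a *stray*. Each stray is separated from more than $m$ members of its clique, and saves at most $k$ disagreements with $U$. It therefore adds at least $m-k\ge\frac45|\Sigma|$ to the excess. Each $u\in U$ outside $X_{\operatorname{sign}\Sigma}$ adds at least $2|\Sigma|$. If $d_u\Sigma<0$, then $a_u$ is a stray or $u\notin X_{\operatorname{sign}\Sigma}$. This proves (7).

It remains to show that each guess $d_u$ is often badly wrong. Call a pair *observed* if it meets $S$. The number $o$ of observed pairs has mean at most $\min(2\epsilon,4/5)\,m$. By Markov's inequality, $o\le\min(3\epsilon m,0.9m)$ with probability at least $1/9$. Fix such an $S$ and all other gadgets.

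The sum $\Sigma_o$ of the observed signs has second moment at most $o+\beta^2o^2\le4\epsilon m$. So $|\Sigma_o|\le3\sqrt{\epsilon m}$ with probability at least $1/2$. On this event, the log-likelihood ratio of the two values of $\theta$ has magnitude at most $3\beta|\Sigma_o|<1$. The observed signs determine $d_u$, so $\theta=-d_u$ with conditional probability at least $1/4$.

Given $\theta$, the unobserved signs are independent, and there are at least $m/10$ of them. Since $m$ is large, the Berry–Esseen theorem shows that $\theta$ times their sum exceeds $\beta m/10+3\sqrt m$ with probability $\Omega(1)$. When all these events occur, $d_u\Sigma<0$ and $|\Sigma|\ge\sqrt{m/\epsilon}/100$. By (7), the total expected excess is $\Omega(gk\sqrt{m/\epsilon})=\Omega(\sqrt{nL/\epsilon})$. $\square$
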